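# The Cost of Learning Sublanguages of Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Kinber introduced models of learning in the limit in which a learner must also cover every sublanguage of a target language. They noted that the pattern languages can be learned in this sense, and asked how the requirement affects mind changes and long-term memory. We study this question for nonerasing patterns over a fixed alphabet of at least two letters, measuring cost by the length $n$ of the first example. Ordinary learning takes $O(n\log n)$ bits of memory and $O(n^2)$ mind changes. For patterns with at most $k$ variables, $k\ge2$ fixed, we prove that the optimal memory in each of the three sublanguage models is $k^{n+o(n)}$ bits. The same holds for consistent learning. The optimal number of mind changes in the most restrictive model is also $k^{n+o(n)}$. For one variable both costs are polynomial, and for unrestricted patterns both are $n^{n+o(n)}$. Finally, the regular pattern languages exhibit an exponential gap between any two of the three models.

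## 1 Introduction

In Gold's model [Gol67], a learner receives all the words of a target language and must converge to a grammar for it. Nothing is required if some words never arrive. Jain and Kinber [JK08] proposed three stronger models. Given a text for a subset $S$ of a language in the class $\mathcal L$, the learner must find a superset of $S$ that is contained in

(1) every language of $\mathcal L$ containing $S$ (the model **Sub**);

(2) some minimal language of $\mathcal L$ containing $S$ (the model **MWSub**);

(3) some language of $\mathcal L$, the members of $\mathcal L$ being still identified exactly (the model **WSub**).

They observed that, by a technique of Kobayashi and Yokomori [KY95], Angluin's pattern languages [Ang80] are learnable in the first model, and hence in all three. Among their questions is how sublanguage learning affects the number of mind changes and the long-term memory [FKS95]. Their one result in this direction, Theorem 15 of [JK08], concerns mind changes in **Sub** and uses a specially coded class.

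We determine the cost for pattern languages. The alphabet is finite with at least two letters, and $n$ bounds the length of the first word of the text. Later words may be much longer. The benchmark is the algorithm of Lange and Wiehagen [LW91], which learns pattern languages in Gold's sense with $O(n\log n)$ bits of memory and $O(n^2)$ mind changes.

Our main result (Theorem 14) concerns patterns with at most $k$ variables, for fixed $k\ge2$. Each of the three models requires $k^{n+o(n)}$ bits of memory, and **Sub** requires $k^{n+o(n)}$ mind changes. The lower bounds hold even for noncomputable or randomized learners that handle only infinite sublanguages and need not converge syntactically. One deterministic algorithm attains both bounds.

The base $k$ does not come from counting candidate patterns, since a word of length $n$ can be generated by about $(k+1)^n$ of them. The upper bound rests on a combinatorial result (Theorem 13). Roughly, a second word either carries only numerical information or leaves at most $k^{n+o(n)}$ candidates, however long it is.

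For one variable the costs are polynomial, and for unrestricted patterns they are $n^{n+o(n)}$. For regular patterns, in which no variable is repeated, each step from Gold's model to **Sub** makes one more resource exponential. Each entry below is optimized separately (Theorems 9, 15 and 16 and Proposition 10).

| Regular patterns | Gold's model | **WSub** | **MWSub** | **Sub** |
|---|---|---|---|---|
| Long-term memory | $O(n\log n)$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| Mind changes, deterministic | $O(n^2)$ | $O(n^2)$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| Expected mind changes, randomized | $O(n^2)$ | $O(n^2)$ | $O(n^3\log n)$ | $2^{\Theta(n)}$ |

Inference of minimal languages containing the data was studied by Mukouchi [Muk94], and inference of descriptive patterns by Freydenberger and Reidenbach [FR10]. Kleinberg and Wei [KW25] recently studied identification from partial enumerations, which is essentially **Sub** for infinite sublanguages. These works concern the possibility of learning. Limited memory was studied for general language classes in [KS95], and mind changes in ordinary pattern learning in [LS06].

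Our memory bounds also apply to consistent learners. It was known that, unless $\mathrm P=\mathrm{NP}$, no consistent learner that conjectures patterns has polynomial update time [WZ94]; see [Zeu06] for a survey that also covers iterative learning. Our bounds are unconditional and hold for every hypothesis space. For the different task of language generation, exponential lower bounds are known for the number of examples from pattern languages [ABCK25] and for memory on languages of finite automata [FPP+26]. The latter paper uses the standard reduction from the index problem, as does our Lemma 5(a).

## 2 Notation and Preliminaries

Unless stated otherwise, $\Sigma$ is a fixed finite alphabet containing distinct letters $a$ and $b$. We write $u\sqsubseteq v$ if $u$ is a factor (contiguous subword) of $v$. Logarithms are binary.

A *pattern* is a nonempty string of letters, called constants, and variables. A *substitution* is a morphism that fixes letters and maps variables into $\Sigma^+$. The language $L(p)$ consists of the words $h(p)$, where $h$ is a substitution, and $p$ is said to *generate* these words. We write $\mathrm{PAT}$ for the class of all pattern languages. The subclass $\mathrm{PAT}_k$ comes from patterns with at most $k$ distinct variables, and $\mathrm{RPAT}$ from *regular* patterns, in which no variable occurs twice [Shi82]. All these classes contain $\Sigma^+$.

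A *text* is an infinite sequence of words and pause symbols $\#$. Its *content* is the set of its words. A learner conjectures a grammar after each initial segment. It **TxtEx**-identifies $\mathcal L$ if, on every text whose content $L$ is in $\mathcal L$, it converges to a grammar for $L$. It **TxtCons**-identifies $\mathcal L$ if, in addition, every conjecture on such a text covers the data seen so far.

**Definition 1** [JK08] Let $S$ range over the subsets of members of $\mathcal L$. Let $H_0,H_1,\ldots$ be the languages conjectured on an arbitrary text for $S$.

(a) **AllSubBc** requires that, for each $L\in\mathcal L$ containing $S$, we have $S\subseteq H_t\subseteq L$ for almost all $t$.

(b) **AllMWSubBc** requires that, for almost all $t$, we have $S\subseteq H_t\subseteq L$ for some $L$ that is minimal among the members of $\mathcal L$ containing $S$.

(c) **AllWSubBc** requires that, for almost all $t$, we have $S\subseteq H_t\subseteq L$ for some $L\in\mathcal L$, with $H_t=S$ if $S\in\mathcal L$.

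Replacing **Bc** by **Ex** requires convergence to one grammar. Replacing **All** by **Inf** restricts the extension requirements to infinite $S$. The prefix **Res** requires $H_t\in\mathcal L$ for almost all $t$.

By a *sublanguage criterion* we mean one of the twelve criteria without **Res**. Lower bounds for these also apply to their **Res** versions.

**Definition 2** An *$n$-text* is a text whose first word has length at most $n$. A *mind change* is a change of conjecture. A learner with *long-term memory* keeps a binary string, and computes its conjecture and its next string from this string and the current datum. Costs are the worst-case number of mind changes and the worst-case length of the string over all $n$-texts.

In our lower bounds the learner may be noncomputable and may know the current time, and only changes of the conjectured language are counted. A *randomized* learner must succeed with probability at least $2/3$ on each text, the text being fixed in advance. For such a learner we measure worst-case memory and expected mind changes.

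For a nonempty set $A$ of words of equal length, let $\mathrm{gen}(A)$ be the following pattern. At a position where all words of $A$ agree, it has their common letter. Elsewhere it has variables, and two positions receive the same variable iff every word of $A$ has equal letters there. In the next lemma, patterns are compared up to renaming of variables.

**Lemma 3** [Ang80, LW91]

*(a) If $A$ is the set of shortest words of $L(p)$, then $\mathrm{gen}(A)=p$.*

*(b) If $A\subseteq A'$, then $\mathrm{gen}(A')$ equals $\mathrm{gen}(A)$ or has more distinct variables.*

*(c) The pattern $\mathrm{gen}(A\cup\{w\})$ can be computed from $\mathrm{gen}(A)$ and $w$.*

The Lange–Wiehagen learner conjectures $\mathrm{gen}$ of the shortest words seen. By Lemma 3, it **TxtEx**-identifies $\mathrm{PAT}$ with $O(n\log n)$ bits of memory. It makes $O(n^2)$ mind changes on every $n$-text, whatever its content.

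## 3 Independent Families and Lower Bounds

All the lower bounds of this section come from one configuration.

**Definition 4** An *$n$-independent family of size $N$* in $\mathcal L$ consists of languages $L_1,\ldots,L_N\in\mathcal L$ and words $w_1,\ldots,w_N\in\Sigma^+$ such that

(a) $w_i\in L_j$ iff $i\ne j$;

(b) $\bigcap_jL_j$ is infinite and contains a word $w_0$ of length at most $n$.

**Lemma 5** *Suppose that $\Sigma^+\in\mathcal L$ and that $\mathcal L$ has an $n$-independent family of size $N$.*

*(a) Under any sublanguage criterion, and under **TxtCons**, a learner for $\mathcal L$ needs at least $N$ bits of memory. A randomized learner needs at least $N/13-1$ bits.*

*(b) An **InfSubBc**-learner for $\mathcal L$ makes at least $N$ mind changes on some $n$-text. A randomized one makes at least $(N-1)/2$ in expectation on some $n$-text.*

PROOF. (a) For $D\subseteq\{1,\ldots,N\}$, let $\sigma_D$ consist of $w_0$ followed by $N$ items. The $i$-th item is $w_i$ if $i\in D$, and $\#$ otherwise. Let $s$ be the memory after $\sigma_D$.

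To test whether $i\in D$, continue the run from $s$ on a fixed text for $L_i$. Answer yes iff $w_i$ belongs to almost all conjectured languages. If $i\notin D$, the whole input is a text for the infinite language $L_i$, so the answer is no. If $i\in D$, the input has infinite content that includes $w_i$, so the answer is yes. This also holds for a consistent learner, since each initial segment extends to a text for $\Sigma^+$.

Thus $s$ determines $D$, and some $s$ has length at least $N$.

For a randomized learner each test is correct with probability at least $2/3$. Choose $D$ uniformly. By Fano's inequality, $s$ carries at least $1-H_2(1/3)>1/13$ bits of information about each of the $N$ independent bits of $D$, where $H_2$ is the binary entropy function. So the entropy of $s$ exceeds $N/13$. A string of length at most $\ell$ has entropy at most $\ell+1$.

(b) Put $S_i=\bigcap_jL_j\cup\{w_1,\ldots,w_i\}$ for $0\le i\le N$. Call a language *$i$-good* if it contains $w_1,\ldots,w_i$ and none of $w_{i+1},\ldots,w_N$. Since $S_i\subseteq L_j$ for $j>i$, almost all conjectures of a successful run on a text for $S_i$ are $i$-good.

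Starting from $w_0$, build finite sequences $\sigma_0\subset\cdots\subset\sigma_N$ as follows. Extend the previous sequence along a text for $S_i$, and stop at a time when the conjecture is $i$-good. This yields $N+1$ different conjectured languages. For a randomized learner, stop at a time when the conjecture is $i$-good with probability at least $1/2$. The expected number of different languages is then at least $(N+1)/2$. ∎

Our first family uses $k$ variables. Each witness word contains instances of all but one of the patterns, nested inside one another.

**Theorem 6** *Fix $k\ge2$. For all large $n$, the class $\mathrm{PAT}_k$ has an $n$-independent family of size at least $k^{n-5k}/n^k$.*

PROOF. Let $m=n-5k+3$. For $u\in\{a,z_1,\ldots,z_{k-1}\}^m$, put
$$\pi_u=(z_1bb)(z_2bb)\cdots(z_{k-1}bb)\,(az_1)(az_2)\cdots(az_{k-1})\,a\,u .$$
With one further variable $y$, the pattern $\pi_uy$ has length $n$.

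Choose a set $U$ of at least $k^m/(m+1)^k$ strings $u$ that all have the same number of occurrences of each symbol. Our languages are $L(\pi_uy)$ for $u\in U$. Substituting $a$ for every $z_j$, and any word for $y$, verifies Definition 4(b).

Fix $u\in U$, and list the other members as $v_1,\ldots,v_r$. Call the words $t_j=aba^{n+j}ba$ *tags*. Define words $Z_i$ and substitutions $h_i$ by
$$Z_1=t_{k+1},\qquad h_i(z_1)=Z_i,\qquad h_i(z_j)=t_j\quad(2\le j<k),\qquad Z_{i+1}=h_i(\pi_{v_i})\,t_{k+i+1}.$$
Let $W=Z_{r+1}$. Each $Z_i$ is a prefix of $Z_{i+1}$, so each $h_i(\pi_{v_i})$ is a proper prefix of $W$. Hence $W\in L(\pi_{v_i}y)$ for all $i$. It remains to show that $W\notin L(\pi_uy)$.

Unfolding the definition writes $W$ as a concatenation of tags, letters $a$, and separators $bb$. Every run of $a$'s, other than the central run of a tag, has length at most $m+3\le n$. So tags occur only where the construction placed them. The same holds for $Z_i$, since it ends with its own tag $t_{k+i}$. In $h_i(\pi_{v_i})t_{k+i+1}$, only the first image of each variable is followed by $b$. Therefore, in $W$:

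(A) for $i\le r$, every occurrence of $Z_ib$ begins an occurrence of $Z_{i+1}$;

(B) for $2\le j<k$, every occurrence of $t_jb$ is preceded by $b$.

Suppose that $h(\pi_u)$ is a prefix of $W$, and put $Z=h(z_1)$. Then $Zbb$ is a prefix of $W$. A tag contains no $bb$ and ends with $a$, so $|Z_i|\le|Z|<|Z_{i+1}|$ for some $i\le r$.

If $Z\ne Z_i$, then $Z$ begins with $Z_ib$. By (A), every occurrence of $Z$ begins an occurrence of $Z_{i+1}$. All occurrences of $Z$ are thus followed by the same letter, namely $b$. This is impossible because $\pi_u$ contains $z_1a$. So $Z=Z_i$.

Next, $h(z_j)=t_j$ for $2\le j<k$, by induction on $j$. Indeed, $h(z_j)bb$ starts at a place where $W$ reads $t_jbb$, so $h(z_j)$ begins with $t_j$. If it were longer, it would begin with $t_jb$. This would contradict (B), because $\pi_u$ contains $az_j$.

Thus $h_i(\pi_u)$ and $h_i(\pi_{v_i})$ are both prefixes of $W$. They have equal length by the choice of $U$, so $h_i(u)=h_i(v_i)$. But $h_i$ is injective on $\{a,z_1,\ldots,z_{k-1}\}^*$. The images of the variables begin with different tags, each starting with $ab$, whereas a constant $a$ is followed in the image by $a$ or by nothing. Hence $u=v_i$, a contradiction. ∎

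With no bound on the number of variables, larger families exist.

**Theorem 7** *The class $\mathrm{PAT}$ has $n$-independent families of size $n^{n-o(n)}$.*

PROOF. Let $n$ be large, $r=\lceil\log n\rceil$ and $d=\lfloor(n-13)/r\rfloor$. Let $G$ consist of the patterns $\rho=\rho_1\cdots\rho_r$ in which $\rho_1=z_1\cdots z_d$ and each $\rho_i$ is a permutation of $\rho_1$. Then $|G|=(d!)^{r-1}=n^{n-o(n)}$.

Put $\alpha=ab^3a$ and $\beta=ab^4a$. Our languages are $L(x\alpha\rho\beta y)$ for $\rho\in G$. Substituting $a$ for all $z_j$ verifies Definition 4(b).

An *indicator* of $\rho$ is a word obtained from $\rho$ by substituting $b$ for one variable and $a$ for the others. Its $d$ indicators determine $\rho$. Fix $\rho$, and let $e_1,\ldots,e_s$ list the indicators of members of $G$ that are not indicators of $\rho$. Put
$$W=(a^{N_1}\alpha e_1\beta)\cdots(a^{N_s}\alpha e_s\beta)\,a,$$
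where $N_j$ exceeds $r$ times the sum of $|\alpha e_j|$ and the length of the first $j-1$ blocks. Each $\rho'\ne\rho$ has an indicator on the list, so $W\in L(x\alpha\rho'\beta y)$.

Suppose that $W=h(x\alpha\rho\beta y)$. Indicators contain no $b^3$. So $\alpha$ and $\beta$ are matched to displayed copies, say in blocks $i\le j$.

If $i=j$, then $h(\rho)=e_i$. Comparing lengths, $h$ maps each $z$-variable to a letter, and exactly one of them to $b$. So $e_i$ is an indicator of $\rho$, a contradiction.

If $i<j$, then $h(\rho)=Aa^{N_j}A'$ with $N_j>r(|A|+|A'|)$. The words $h(\rho_1),\ldots,h(\rho_r)$ have equal length and the same positive number of $b$'s. But $r\ge3$, so $h(\rho_2)$ lies inside $a^{N_j}$, again a contradiction. ∎

The witnesses above are very long. Regular patterns provide short ones.

For $u\in\{a,b\}^+$, write $u\preceq w$ if $w$ has a subsequence of length $|u|$ that has $a$ wherever $u$ has $a$. This relation is transitive. Call $u$ *spaced* if it begins and ends with $b$ and contains no $aa$. Let $p_u$ be the regular pattern obtained by replacing the $b$'s of $u$ with distinct variables.

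For $u=u_1\cdots u_\ell$ and $D\ge1$, put
$$K_D(u)=c_1\,a\,c_2\,a\cdots a\,c_\ell,$$
where $c_i=b^D$ if $u_i=a$, and $c_i$ is empty if $u_i=b$. This is an instance of the standard description of the complement of an upward closure in Higman's ordering; see [GHK+20].

**Lemma 8**

*(a) If $u$ is spaced, then $L(p_u)=\{w\mid u\preceq w\}$.*

*(b) $u\not\preceq K_D(u)$.*

*(c) Let $v\in\{a,b\}^+$ and $u\not\preceq v$. If $|v|\le D$ or $|v|=|u|$, then $v\preceq K_D(u)$.*

PROOF. (a) Given a match of $p_u$, select one letter from the image of each symbol. Conversely, take a subsequence witnessing $u\preceq w$. As $u$ is spaced, each maximal stretch of unselected letters is adjacent to a position selected for a variable. That variable absorbs the stretch.

(b) By induction on $i$, the $i$-th position of a witnessing subsequence cannot precede the $i$-th $a$ of $K_D(u)a$. For $i=\ell$, this position lies outside $K_D(u)$.

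(c) Match $u$ greedily into $v$. Since the match fails, $v=v_1d_1\cdots v_{j-1}d_{j-1}v_j$ for some $j\le\ell$. Here the $d_i$ are letters, each $v_i$ is in $b^*$, and $v_i$ is empty when $u_i=b$. If $|v|\le D$, embed $v_i$ in $c_i$ and send $d_i$ to the $i$-th $a$.

If $|v|=|u|$, there is a position $j$ at which $u$ has $a$ and $v$ has $b$. Then $v\preceq a^{j-1}ba^{\ell-j}$, which is a subsequence of $K_D(u)$. ∎

For $C\subseteq\{1,\ldots,m\}$, let $u_C$ be the spaced word of length $2m+1$ that has $a$ exactly at the positions $2i$ with $i\in C$.

**Theorem 9**

*(a) The class $\mathrm{RPAT}$ has $n$-independent families of size $2^{n/2-O(\log n)}$ whose words $w_i$ have length at most $3n/2$.*

*(b) Let a deterministic learner identify $\mathrm{RPAT}$ or $\mathrm{PAT}$ under a sublanguage criterion or under **TxtCons**. For infinitely many $s$, it holds $\Omega(s)$ bits after some input of total length at most $s$.*

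PROOF. (a) Put $m=\lfloor(n-1)/2\rfloor$. For each $C$ of size $\lfloor m/2\rfloor$, take the language $L(p_{u_C})$ and the word $K_1(u_C)$. Lemma 8 gives Definition 4(a). All the languages contain $a^j$ for $j\ge n$.

(b) Let $N$ be the size of this family, and let $d=\lfloor\sqrt N\rfloor$. Repeat the proof of Lemma 5(a) for sets $D$ of size $d$, omitting the pauses. The inputs have $d+1$ items and total length $O(dn)$. They lead to $\binom Nd\ge N^{d/2}=2^{\Omega(dn)}$ different memory contents. ∎

In the worst case, then, these learners can save only a constant factor over storing their whole input.

## 4 Matching Upper Bounds

Let $V$ be the set of patterns of the given kind, up to renaming, that generate all words seen so far. Once a word has appeared, $V$ is finite and computable. The *intersection learner* conjectures $\emptyset$ until then. Afterwards it conjectures a grammar for $\bigcap_{p\in V}L(p)$, computed from $V$ (compare [KY95]).

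Since $V$ stabilizes, this learner satisfies all twelve sublanguage criteria. It is also consistent. We must bound the number of changes of $V$ and the space needed to represent it.

**Proposition 10** *The intersection learner can be implemented with both memory and mind changes bounded by $n^{n+o(n)}$ for $\mathrm{PAT}$, by $O(3^n)$ for $\mathrm{RPAT}$, and by $O(n^5)$ for $\mathrm{PAT}_1$.*

PROOF. Let $w$ be the first word. A pattern generating $w$ is described by cutting $w$ into pieces and labelling each piece as constant or with a variable name. So there are at most $(2n+2)^n$ such patterns. For a regular pattern, each position of $w$ is a constant, starts an image, or continues an image. So there are at most $3^n$ regular ones. In both cases, store $w$ and one bit for each pattern.

For $\mathrm{PAT}_1$ we use Angluin's pattern automata [Ang80]. The variable-free pattern $w$ takes one bit. Group the other patterns by the number $i$ of constants, the number $j$ of occurrences of the variable, and the position of its first occurrence.

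Within a group, each input word determines the only possible image of the variable. A pattern is a monotone lattice path from $(0,0)$ to $(i,j)$, and $w$ determines the letter on each constant edge. The pattern generates a given word iff every edge of its path agrees with that word at the corresponding position. It therefore suffices to store the surviving edges. There are $O(n^3)$ groups with $O(n^2)$ edges each, and every change of $V$ within a group deletes an edge. ∎

Together with Theorems 7 and 9, this gives the bounds announced for $\mathrm{PAT}$ and $\mathrm{RPAT}$. For $\mathrm{PAT}_k$ with $k\ge2$, storing one bit per pattern gives only the base $k+1$. We now reduce it to $k$.

For the rest of this section, fix $k\ge2$. A *string* is a possibly empty word over $\Sigma\cup\{x_1,\ldots,x_k\}$. We shall often use the following observation.

($*$) Fix a substitution $g$, a word $v$ and a variable. At most $k^{|v|}$ strings $u$ omit that variable and satisfy $g(u)=v$.

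Indeed, read $u$ from left to right. Each symbol is one of $k-1$ variables or the one constant dictated by $v$.

Until the end of the proof of Theorem 13, $g$ maps all $k$ variables into $a^+$. Call a substitution $h$ *mixed* if it maps some variable outside $a^+$. A single mixed substitution saves essentially one choice per symbol.

**Lemma 11** *Let $h$ be mixed, let $v$ be a word of length $\ell$, and let $Y$ be a finite or infinite word. At most $(\ell+1)k^\ell$ strings $u$ are such that $g(u)=v$ and $h(u)$ is a prefix of $Y$.*

PROOF. Call a symbol *plain* if its $h$-image lies in $a^+$. There are at most $k$ plain symbols. Among the other variables, choose $x$ whose image has the least number $i$ of leading $a$'s. Call a place in $Y$ *critical* if it is followed by exactly $i$ letters $a$ and then by a different letter.

The constants of $u$ other than $a$ are dictated by $v$. They divide $u$ into segments over $\{a,x_1,\ldots,x_k\}$, whose $g$-images are known. Fix the part of $u$ preceding a segment, and let the $g$-image of that segment be $a^r$.

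Call it a *deviation* to put a plain symbol at a critical place. Without deviations there are at most $k$ choices for each symbol: at a critical place $a$ is excluded, and elsewhere $x$ is impossible. So there are at most $k^s$ deviation-free beginnings of the segment with $g$-image $a^s$.

After a deviation, fewer than $i$ letters $a$ remain before a different letter. By the choice of $i$, the rest of the segment is plain. A segment with a deviation thus has the form $u'u''$, where $u'$ is deviation-free and $u''$ is plain and starts at a critical place. Summing over $|g(u')|$ gives at most $(r+1)k^r$ segments, including the deviation-free ones. We use this bound for the last segment.

Every other segment is followed by a constant different from $a$, so $h(u'')=a^i$. The strings $u''$ with this property form a prefix code over at most $k$ symbols. By Kraft's inequality, the number of possible segments is at most
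$$k^r+\sum_{u''}k^{r-|g(u'')|}\le k^r+k^r\sum_{u''}k^{-|u''|}\le 2k^r\le k^{r+1}.$$
Multiplying the bounds for all segments proves the lemma. ∎

Next we allow an unknown starting position.

**Lemma 12** *Let $h$ be mixed, let $y$ be a variable, and let $|Y|\le D|h(y)|$, where $D\ge1$. For a word $v$ of length $\ell$, at most $4kD(\ell+1)^4k^\ell$ strings $u$ satisfy $g(u)=v$ and $h(u)\sqsubseteq Y$.*

PROOF. By ($*$), at most $k^\ell$ such strings omit $y$. Consider the others.

Let $q$ be the least period of $h(y)$, and let $\Pi$ be the infinite word of period $q$ extending $h(y)$. Write $u=u_1u_2u_3$, where $u_1$ omits $y$, the string $u_2$ begins with $y$, and $u_2$ is as long as possible subject to $h(u_2)$ being a prefix of $\Pi$.

There are at most $(\ell+1)^2$ choices of $\ell_1=|g(u_1)|$ and $\ell_2=|g(u_2)|$. Given these, there are at most $k^{\ell_1}$ choices of $u_1$. By Lemma 11 there are at most $(\ell+1)k^{\ell_2}$ choices of $u_2$.

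If $u_3$ is nonempty, write it as $zu_4$, with at most $k+1$ choices for the symbol $z$. We claim that $h(u_2z)$ has at most $2D$ occurrences in $Y$.

Suppose two occurrences start at distance $d$, where $0<d\le|h(y)|/2$. Then $d$ is a period of $h(u_2z)$, and hence of $h(y)$. A word of length at least $q+d$ with periods $q$ and $d$ has period $\gcd(q,d)$ [FW65]. Since $q\le d$, this applies to $h(y)$, and so $q$ divides $d$. Now $h(u_2z)$ and $\Pi$ both have period $d$, and they agree on their first $d$ letters. This contradicts the maximality of $u_2$. So distinct occurrences start more than $|h(y)|/2$ apart, which proves the claim.

Once the occurrence is chosen, Lemma 11 leaves at most $(\ell+1)k^{\ell-\ell_1-\ell_2}$ choices of $u_4$. The total is at most $k^\ell+2D(k+1)(\ell+1)^4k^\ell$, which is within the stated bound. ∎

These lemmas concern one substitution. A long word can be matched through exponentially many substitutions, as in Theorem 6, so we cannot sum over them. Instead we group substitutions into boundedly many types, and use the repetitions in the word to predict each part of a pattern from its earlier parts.

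**Theorem 13** *Fix $k\ge2$ and $\Sigma$. There is a function $f(n)=k^{n+o(n)}$ with the following property. Let $|w|\le n$, let $g$ map all variables into $a^+$, and let $W$ be any word. Then at most $f(n)$ patterns $p$ satisfy both $g(p)=w$ and $h(p)=W$ for some mixed $h$.*

PROOF. Fix an integer $B\ge2$. We prove the bound $k^n2^{O(n\log B/B)}$ for all sufficiently large $n$. The implied constant depends only on $k$, and the threshold for $n$ only on $k$, $\Sigma$ and $B$. Since $B$ is arbitrary, this suffices.

*Groups.* For each pattern $p$ in question, choose a mixed $h$ with $h(p)=W$. Let $y$ be a variable with longest $h$-image, and let $\lambda$ be the power of two with $\lambda/2<|h(y)|\le\lambda$. We may assume that all images have length at most $|W|$, by sending any variable absent from $p$ to $b$. Then $|W|/n\le\lambda<2|W|$, so $\lambda$ has $O(\log n)$ possible values.

Cut $W$ into *cells* $C_1,\ldots,C_t$ of length $B\lambda$, the last one possibly shorter. Then $t\le\lceil n/B\rceil$. Write $p=u_1\cdots u_t$, where $u_i$ consists of the symbols whose $h$-images start in $C_i$. Put $\ell_i=|g(u_i)|$, so that $|u_i|\le\ell_i$ and $\sum_i\ell_i\le n$.

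The *type* of $h$ is the set of pairs $(u,R)$ of strings of length at most $5B^2$ such that $h(u)\sqsubseteq h(R)$. The number of types does not depend on $n$.

Group the patterns by $y$, by $\lambda$, by $(\ell_1,\ldots,\ell_t)$, and by the type of $h$. There are at most $\binom{n+t}{t}$ length sequences for each $\lambda$, so the number of groups is $2^{O(n\log B/B)}$.

Fix one group. Its members share the cells and the words $g(u_i)$. Let $h^*$ be the substitution chosen for one of its members.

*Predictable indices.* Call $i$ *tame* if $3\le i\le t-2$ and $\ell_{i-2},\ldots,\ell_{i+2}$ are all at most $B^2$. At most $5n/B^2+4$ indices are not tame.

For tame $i$, let $E_i$ be $C_i$ followed by the next $\lambda$ letters of $W$, and let $G_i=C_{i-1}C_iC_{i+1}C_{i+2}$. All images have length at most $\lambda$. Hence every member of the group, with its own substitution $h$, satisfies
$$h(u_i)\sqsubseteq E_i\sqsubseteq h(u_{i-1}u_iu_{i+1})\sqsubseteq G_i\sqsubseteq h(u_{i-2}\cdots u_{i+2}).\tag{1}$$
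Let $j(i)$ be the least tame $j$ with $E_i\sqsubseteq G_j$. It exists by (1), and it depends only on the group. Call a tame index $i$ *predictable* if $j(i)\le i-3$.

Take any one member of the group. If tame indices $i'<i$ satisfy $u_{i'-1}u_{i'}u_{i'+1}=u_{i-1}u_iu_{i+1}$, then (1) gives $j(i)\le i'$. So among the tame indices sharing one such string, all but the first three are predictable. These strings have length at most $3B^2$, so their number does not depend on $n$. For large $n$, therefore, at most $6n/B^2$ indices are not predictable.

*Counting a group.* Choose $u_1,u_2,\ldots$ in order.

Let $i$ be predictable, and put $j=j(i)$. The string $R=u_{j-2}\cdots u_{j+2}$ has already been chosen and has length at most $5B^2$. By (1),
$$h(u_i)\sqsubseteq E_i\sqsubseteq G_j\sqsubseteq h(R).$$
Since $h$ and $h^*$ have the same type, $h^*(u_i)\sqsubseteq h^*(R)$. Apply Lemma 12 to $h^*$, with $Y=h^*(R)$ and $D=5B^2$. It leaves at most $20kB^2(B^2+1)^4k^{\ell_i}$ choices of $u_i$. Over all predictable indices, the factors in front of $k^{\ell_i}$ multiply to $2^{O(n\log B/B)}$.

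Let $i$ be any other index. Since $|h(y)|>\lambda/2$, the string $u_i$ has at most $2B$ occurrences of $y$. Specify where their $g$-images start, and apply ($*$) to the gaps. This leaves at most $(\ell_i+1)^{2B}k^{\ell_i}$ choices.

Suppose there are $s\le6n/B^2$ such indices. By the inequality of arithmetic and geometric means, and since $(1+n/s)^s$ increases with $s$, the product over these indices satisfies
$$\prod(\ell_i+1)^{2B}\le(1+n/s)^{2Bs}\le(1+B^2/6)^{12n/B}=2^{O(n\log B/B)}.$$
Finally, $\prod_ik^{\ell_i}\le k^n$. So each group has at most $k^n2^{O(n\log B/B)}$ members. Multiplying by the number of groups completes the proof. ∎

We can now prove the main result.

**Theorem 14** *Fix $k\ge2$ and a finite alphabet with at least two letters. Consider learners for $\mathrm{PAT}_k$ on $n$-texts.*

*(a) Under each sublanguage criterion, and under **TxtCons**, the optimal long-term memory is $k^{n+o(n)}$ bits.*

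*(b) Under **AllSubEx**, **InfSubEx**, **AllSubBc** and **InfSubBc**, the optimal number of mind changes is $k^{n+o(n)}$.*

*Both statements remain true for randomized learners.*

PROOF. The lower bounds follow from Lemma 5 and Theorem 6. For the upper bounds we implement the intersection learner.

Store the first word $w$. Consider the at most $n^{2k}$ substitutions $g$ that map $x_1,\ldots,x_k$ to factors of $w$. For each $g$, we represent the surviving patterns $p$ with $g(p)=w$.

A pattern with fewer than $k$ variables can be named so as to omit $x_k$. By ($*$) there are at most $k^n$ of these, and we list them explicitly. Let $P_g$ be the set of patterns that contain all $k$ variables and satisfy $g(p)=w$.

*Case 1: the images under $g$ are not all powers of one letter.* Mark one position in each image so that the marked letters are not all equal. This is possible because $k\ge2$.

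Encode $p\in P_g$ by labelling the positions of $w$. The marked position of each occurrence of a variable receives the name of that variable, and all other positions receive $0$. The labelling determines $p$. No letter is marked for all $k$ variables, so each position has at most $k$ possible labels. Thus $|P_g|\le k^n$, and we list the survivors explicitly.

*Case 2: the images under $g$ are powers of one letter,* say $a$. Write $w=a^{r_0}c_1a^{r_1}\cdots c_sa^{r_s}$, where each $c_i$ is a letter other than $a$. Every $p\in P_g$ has the constants $c_1,\ldots,c_s$, and they divide it into $s+1$ segments.

Call two members of $P_g$ *equivalent* if corresponding segments have the same number of occurrences of each variable. These segments then also have the same number of constants $a$. The number of equivalence classes is at most
$$\prod_{i=0}^s(1+k+\cdots+k^{r_i})\le k^{n+1}.$$

Call a word $W$ *flat* if it has exactly $s$ letters other than $a$. If $p\in P_g$ and $h(p)=W$, then $h$ is mixed iff $W$ is not flat. Hence equivalent patterns generate the same flat words.

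While all input words are flat, keep one representative of each surviving class. At the first word that is not flat, replace this list by an explicit list of the surviving patterns. By Theorem 13, the new list has at most $f(n)$ entries.

There are polynomially many lists, each with at most $k^{n+o(n)}$ entries of $O(n)$ bits. Together they determine $V$. Each list only shrinks, apart from at most one replacement. This gives both upper bounds. ∎

## 5 Mind Changes in the Weaker Models

The three models have the same memory cost, to the precision above. Their mind change costs differ. We first show that **WSub** needs few mind changes, and that **MWSub** needs few if the learner can toss coins. Part (b) uses the standard device of random priorities.

**Theorem 15** *Let $\mathcal L$ be $\mathrm{PAT}$, $\mathrm{RPAT}$, or $\mathrm{PAT}_k$ with $k\ge1$. Here the alphabet may also be countably infinite.*

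*(a) Some deterministic **ResAllWSubEx**-learner for $\mathcal L$ makes $O(n^2)$ mind changes on $n$-texts.*

*(b) Some randomized **ResAllMWSubEx**-learner for $\mathcal L$ succeeds with probability $1$ and makes $O(n^3\log n)$ mind changes in expectation on each $n$-text.*

PROOF. Both learners conjecture $\{a\}$ until a word appears.

(a) Run the Lange–Wiehagen learner. Output its pattern if that pattern is of the required kind and generates all data seen. Otherwise output $\Sigma^+$. While the underlying pattern is unchanged, the output changes at most once. So there are $O(n^2)$ mind changes. The final conjecture belongs to $\mathcal L$ and covers the input, and it is exact on members of $\mathcal L$.

(b) After the first word, order the initial set $V$ uniformly at random. The *level* of a pattern is the pair consisting of its length and its number of distinct variables. Prefer longer patterns and, among patterns of equal length, those with fewer variables. At each step, output the first surviving pattern $p$ of the best surviving level. This learner converges, since $V$ stabilizes.

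Suppose that $q\in V$ and $L(q)\subseteq L(p)$. Then $|q|\ge|p|$, so the lengths are equal. By Lemma 3, either $q=p$ or $q$ has fewer variables. The choice of $p$ excludes the latter. So $L(p)$ is minimal.

A conjecture is abandoned only when the data refute it. Fix the text, and list the patterns of one level in decreasing order of refutation time. Put unrefuted patterns first, and break ties in a fixed way. The $j$-th pattern can be output only if it comes first among the first $j$ in the random order. This has probability $1/j$.

So each level contributes at most $1+\ln(2n+2)^n=O(n\log n)$ conjectures in expectation. There are $O(n^2)$ levels. ∎

An independent family alone does not give a mind change lower bound for **MWSub**, because the learner may choose minimal languages outside the family. Lemma 8 lets us refute those as well.

**Theorem 16** *Let $n\ge3$. Every deterministic **InfMWSubBc**-learner for $\mathrm{RPAT}$ makes at least $2^{\lfloor(n-1)/2\rfloor}$ mind changes on some $n$-text. The same holds for $\mathrm{PAT}$ if the alphabet is infinite or has at least $n^2$ letters.*

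PROOF. We may assume that $n=2m+1$. First consider $\mathrm{RPAT}$.

Let $\sigma_0$ consist of $a^n$ followed by $(ba)^mb$. Every regular pattern generating both words is $p_v$ for a spaced $v$ of length at most $n$.

Call $C\subseteq\{1,\ldots,m\}$ *alive* if $L(p_{u_C})$ contains the data presented so far. Initially all $2^m$ sets are alive. Their languages are distinct, and each contains $a^j$ for all $j\ge n$.

In round $r$, extend $\sigma_r$ by $a^n,a^{n+1},\ldots$ to a text with infinite content $S$. On some initial segment $\tau_r$ extending $\sigma_r$, the learner conjectures a language $H_r$ with
$$S\subseteq H_r\subseteq L(p_v),$$
where $L(p_v)$ is a minimal language containing $S$.

If no set is alive, stop. Otherwise minimality gives $L(p_v)\ne\Sigma^+$, so $|v|\ge2$ and $K_n(v)$ is nonempty. Let $\sigma_{r+1}$ be $\tau_r$ followed by $K_n(v)$. By Lemma 8(a,b), this word is outside $H_r$. It belongs to $H_{r'}$ for every later round $r'$. Thus the languages $H_r$ are distinct.

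Suppose that $C$ dies in this round, so that $u_C\not\preceq K_n(v)$. Lemma 8(c) gives $v\preceq u_C$, and therefore
$$S\subseteq L(p_{u_C})\subseteq L(p_v).$$
By minimality the two languages are equal. So at most one set dies in each round. The construction therefore produces $H_0,\ldots,H_{2^m}$, and the bound follows.

For $\mathrm{PAT}$, use the same construction with one change. In each presented word, replace the $b$'s by pairwise distinct letters other than $a$. Fewer than $n^2$ such letters are needed. The relation $u\preceq w$ depends only on which letters of $w$ are $a$, so it is unaffected. It remains to show that every minimal pattern language $L(p)$ containing $S$ has the form $L(p_v)$, with $v$ spaced and $|v|\le n$.

Since $a^n\in S$, the only possible constant of $p$ is $a$. In any match to a word of $S$, repeated variables have images in $a^+$, because no other letter occurs twice in that word. The second word of $\sigma_0$ therefore forces $p$ to have a variable that occurs only once.

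Replace all repeated variables of $p$ by $a$, obtaining a regular pattern $p'$. Consider a maximal stretch of constants and repeated variables in $p$. In a match to a word of $S$, it covers a block of $a$'s, and it is adjacent to a variable that occurs once. That variable can absorb any letters left over after the replacement.

So $S\subseteq L(p')\subseteq L(p)$, and minimality gives $L(p)=L(p')$. Since $p'$ generates both words of $\sigma_0$, it has the required form. ∎

## 6 Conclusion

The positive result for pattern languages in [JK08] can be made efficient in memory for one variable, but not for two. With $k\ge2$ variables, the memory cost of every sublanguage model is $k^{n+o(n)}$, and so is the mind change cost of **Sub**. On regular patterns, Gold's model and the three sublanguage models are separated in turn by memory, by deterministic mind changes, and by randomized mind changes.

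Two questions remain open here. First, we have not determined the deterministic mind change cost of **MWSub** for $\mathrm{PAT}$, or for $\mathrm{PAT}_k$ with $k\ge2$, over a fixed finite alphabet. Second, the witnesses in Theorems 6 and 7 are very long. The exact growth rates may be smaller when all examples have length polynomial in $n$. By Theorem 9, they remain exponential for $\mathrm{RPAT}$ and at least exponential for $\mathrm{PAT}$.
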